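# Four obstructions to time-aware uniformization in ω-regular games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-player win/lose game of infinite duration, a player who can read a clock may often forget most of the history and still win. Le Roux gave a sufficient condition for this.

This article gives a necessary and sufficient condition in the following setting: the winning condition is ω-regular, and the player remembers only the time, the current state, and the state of a given finite automaton that reads the colors. Such deterministic strategies suffice in all finitely branching arenas iff none of four explicit obstructions exists. The criterion is decidable, and when it holds, winning strategies can be uniformized in a 1-Lipschitz way. With a one-state automaton, it characterizes the ω-regular conditions for which step-counter (Markov) strategies suffice in finitely branching arenas. If infinite branching is allowed, three obstructions give the exact criterion, and the clock can then be replaced with a finite counter.

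**Keywords.** Two-player win/lose games, uniform strategies, step counter, ω-regular conditions, decidability

## 1 Introduction

The games of this article are played by two players for infinitely many rounds. In each round, both pick an action, and the pair of actions yields a color and a new state. Player 1 wins if the sequence of colors belongs to a given set $W$. All strategies are deterministic.

A winning strategy may depend on the whole history, so one wants to know how much of the history can be forgotten. Le Roux [14] calls this *strategy uniformization*: given an equivalence $\sim$ over histories, can every winning strategy be replaced with one that treats equivalent histories alike? He gives a sufficient condition for *time-aware* equivalences, which relate only histories of equal length. He also observes that it is not necessary.

His condition requires that two runs with equivalent prefixes have the same winner. So it applies when the forgotten information is irrelevant to the outcome. A clock can do more than that. Suppose that Player 1 must produce both $\mathtt a$ and $\mathtt b$ infinitely often in a finite arena. She may forget all past colors and aim at $\mathtt a$ and at $\mathtt b$ in turn, for long enough periods. She then forgets relevant information and makes up for it with a schedule. The periods depend on the arena, so no fixed finite counter can replace the clock.

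This article determines exactly when time awareness suffices, for ω-regular $W$ and for a player who remembers the time, the current state, and the state of a fixed finite automaton over the colors, called a *monitor*. Over finitely branching arenas, uniformization can fail for only four reasons. Each is a pattern of finitely many words.

The result has four consequences in this setting. First, it is decidable whether uniformization is always possible. Second, if it fails in some finitely branching arena, it fails in a finite arena where Player 1 has one decision state and two actions. Third, if it is always possible, it is possible *reactively*, i.e. by a 1-Lipschitz map on strategies. This feature of Le Roux's construction is therefore automatic. Fourth, the Muller conditions for which a clock alone suffices are exactly those for which, by a theorem of Horn [12], randomization alone suffices.

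A second theorem treats arenas with arbitrary branching. There, a clock that suffices in all arenas can be replaced with a finite counter that does not depend on the arena.

The proof lets Player 1 imitate a well-chosen virtual history, as in [14]. The choice is made in two stages. A time-independent preorder, maximal among those that create no losing cycle, settles all comparisons that can be settled once and for all. The clock then breaks the remaining ties. It is divided into finite phases, each of which rules out one way of losing, represented by an idempotent of a finite monoid.

#### Related works

The closest work on step counters is by Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove [1]. They give a sufficient condition for prefix-independent $\mathbf\Pi^0_2$ objectives in finitely branching arenas, and they classify mean-payoff and total-payoff objectives up to the second Borel level. The phases used below are related to their "bubbles". No exact criterion for step counters seems to have been known for ω-regular conditions.

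Without a clock, much more is known. Casares and Ohlmann characterized the positional ω-regular conditions [5] (see also [9]) and showed that the memory of an ω-regular condition is computable [6]. Finite monitors that suffice for both players are studied in [3]. In [5, 6], finite arenas and arbitrary arenas give the same answer. With a clock they do not.

Three of the four obstructions are time-aware counterparts of known ones. They correspond to failures of the total order on residuals [8], of progress consistency [2], and of selectivity [11]. The proof also borrows signatures for parity conditions [10], and the idea of saturating a graph with extra edges [7, 15, 5]. What is added here is the notion of elasticity, the fourth obstruction, and the treatment of the pairs that saturation leaves incomparable.

#### Structure of the article

Section 2 states the main results, and Section 3 applies them to Muller and Büchi conditions. Section 4 turns each obstruction into an arena. Section 5 constructs the saturated preorder. Sections 6 and 7 uniformize strategies in finitely branching and in arbitrary arenas, respectively. Section 8 proves the corollaries, and Section 9 discusses tightness and limitations.

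## 2 Main definitions and results

Throughout, $C$ is a finite non-empty set of colors and $W\subseteq C^\omega$ is ω-regular.

#### Definitions on games

The formalism is that of [14]. An **arena** is a tuple $\langle A,B,Q,q_0,\delta,\mathrm{col}\rangle$, where $A$ and $B$ are the non-empty action sets of Players 1 and 2, $q_0\in Q$ is the initial state, $\delta:Q\times A\times B\to Q$, and $\mathrm{col}:Q\times A\times B\to C$.

The arena is **finite** if $A$, $B$ and $Q$ are. It is **finitely branching** if for all $q$ and $a$, the pair $(\delta(q,a,b),\mathrm{col}(q,a,b))$ takes finitely many values as $b$ varies. Turn-based games on edge-colored graphs are the case where each state ignores the action of one player.

**Histories** and **runs** are the finite and infinite sequences over $A\times B$. A history $\rho$ leads from $q_0$ to a state $\delta^+(\rho)$ and produces a color word $\bar\rho$ of length $|\rho|$.

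A **strategy** of Player 1 is a map $s:B^*\to A$. A history or run $(a_0,b_0)(a_1,b_1)\cdots$ **follows** $s$ if $a_t=s(b_0\cdots b_{t-1})$ for all $t$. For such a history $\rho$, the next action prescribed by $s$ is written $s(\rho)$. The strategy is **winning** if every run that follows it produces a word of $W$.

A map on strategies is **1-Lipschitz** if, for all $n$, the values of the output on words of length at most $n$ depend only on the values of the input on such words.

#### Definitions on equivalence relations

A **monitor** is an equivalence $\approx$ over $C^*$ with finitely many classes such that $u\approx u'$ implies $uv\approx u'v$. A monitor is fixed from now on. In each arena it defines the time-aware constraint
$$\rho\sim\rho'\quad\Longleftrightarrow\quad|\rho|=|\rho'|\ \wedge\ \delta^+(\rho)=\delta^+(\rho')\ \wedge\ \bar\rho\approx\bar\rho'.$$

A **$\sim$-strategy** is a strategy $s$ such that $s(\rho)=s(\rho')$ whenever $\rho\sim\rho'$ and both follow $s$. For the one-class monitor, these are the **step-counter strategies**. The constraint is **harmless** in an arena if Player 1 has a winning $\sim$-strategy there, or no winning strategy at all.

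The **residual** of $u\in C^*$ is $u^{-1}W:=\{w\in C^\omega\mid uw\in W\}$. Let $u\equiv u'$ mean that $u\approx u'$ and $u^{-1}W=u'^{-1}W$.

#### Definitions on automata

Fix a finite deterministic parity automaton $\mathcal P$ for $W$. Priorities are on transitions, and a word is accepted if the least priority seen infinitely often is even. By taking a product, assume that the state reached on $u$ determines the $\approx$-class of $u$.

The **type** $[v]$ of a word $v$ records, for each state of $\mathcal P$, the state reached by reading $v$ and the least priority seen on the way ($\infty$ if $v$ is empty). The types form a finite monoid $S$. Let $m:=|S|!$. The following facts are standard.

- **(T1)** Words of the same type are $\equiv$-equivalent. In an infinite product of non-empty words, replacing each factor with a word of the same type does not affect membership in $W$.
- **(T2)** If $|v|\ge m$, then for every $k\in\mathbb N$ some word of type $[v]$ has length $|v|+km$. If $z$ is non-empty and $[z]$ is idempotent, some word of type $[z]$ has length $m$.
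- **(T3)** Given an infinite word, every infinite set of positions has an infinite subset such that all factors between two of its positions have the same type, which is idempotent.

For (T2), pump a factor of length at most $|S|$ between two prefixes of $v$ of equal type, and take a power of a shortest word of type $[z]$. Fact (T3) follows from Ramsey's theorem.

Let $u\cong u'$ mean that $u\equiv u'$ and that $|u|$ and $|u'|$ are congruent modulo $m$. This equivalence has finitely many classes and is closed by adding a suffix.

A **loop at $u$** is a non-empty word $v$ such that $uv\cong u$. It is **winning** if $uv^\omega\in W$, and **losing** otherwise. These notions depend only on the $\cong$-class of $u$. Since loops preserve the residual, (T1) and (T3) yield:

- **(T4)** If $w=v_0v_1\cdots$ is an infinite product of loops at $u$, then some $z=v_i\cdots v_j$ has idempotent type and satisfies $uw\in W\Leftrightarrow uz^\omega\in W$.

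A word $v$ is **elastic after $u$** if $v=v_1zv_2$, where $z$ is non-empty, $[z]$ is idempotent, and $uv_1z^\omega\in W$. This depends on $u$ only through its residual. If $v$ is elastic after $uv_0$, then every $v_0vv_3$ is elastic after $u$.

#### Main results

The four **obstructions** are as follows.

1. A **fork** consists of words $u\approx u'$ of equal length whose residuals are incomparable for inclusion.

2. A **late exit** consists of a word $u$ that is elastic after the empty word, and a word $v$ whose length is a positive multiple of $m$, such that
$$uv\approx u,\qquad uv^\omega\notin W,\qquad (uv)^{-1}W\not\subseteq u^{-1}W.$$

3. An **alternation** consists of a word $u$ and finite sets $V,V'$ of loops at $u$, with every word of $V$ elastic after $u$, such that
$$u(VV')^\omega\subseteq W,\qquad uV^\omega\not\subseteq W,\qquad uV'^\omega\not\subseteq W.$$

4. A **pennies pattern** consists of a word $u$ and non-empty words $x,x',y,y'$ with $|x|=|x'|$, $ux\equiv ux'$ and $uxy\equiv uxy'\equiv u$, such that
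$$u\{xy,x'y'\}^\omega\subseteq W,\qquad u\{xy',x'y\}^\omega\cap W=\emptyset.$$

**Theorem 1.** *For an ω-regular condition and a monitor, the following are equivalent.*

1. *The constraint $\sim$ is harmless in every finitely branching arena.*
2. *It is harmless in every finite arena where $A=\{0,1\}$ and the action of Player 1 matters in at most one state.*
3. *There is no fork, no late exit, no alternation, and no pennies pattern.*
4. *Every finitely branching arena has a 1-Lipschitz map that sends strategies to $\sim$-strategies and winning strategies to winning strategies.*

A **relaxed late exit** is defined like a late exit, with $|u|\ge m$ instead of elasticity. A **relaxed alternation** is defined like an alternation, without elasticity. Let $\nu(t):=t$ for $t<m$ and $\nu(t):=m+(t\bmod m)$ otherwise. This is a counter with $2m$ values.

**Theorem 2.** *For an ω-regular condition and a monitor, the following are equivalent.*

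1. *The constraint $\sim$ is harmless in every arena.*
2. *There is no fork, no relaxed late exit, and no relaxed alternation.*
3. *In every arena where Player 1 has a winning strategy, she has one that depends only on $\delta^+(\rho)$, on the $\approx$-class of $\bar\rho$, and on $\nu(|\rho|)$.*

**Corollary 3.** *Let $W$ and the monitor be given by finite automata.*

1. *The conditions of Theorem 1 are decidable, and so are those of Theorem 2.*
2. *For each theorem, the least number of classes of a monitor satisfying its conditions is computable from $W$.*
3. *Under the conditions of Theorem 1, a finite-memory winning $\sim$-strategy can be computed from any finite arena where Player 1 has a winning strategy.*

#### Comments on the definitions and results

**Elasticity** expresses the power of Player 2 to manipulate the clock. With infinite branching, he can choose in one move how long to delay the game. With finite branching, if he can delay it for arbitrarily long, he can delay it forever. In a game won by Player 1, delaying forever must then be winning for her. This is the requirement $uv_1z^\omega\in W$.

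The **pennies pattern** describes repeated matching pennies, where Player 1 must answer a move that she has just forgotten. It involves no delay.

The obstructions depend on the choice of $\mathcal P$. The theorems hold for every choice.

## 3 Application to Muller and Büchi conditions

In this section the monitor has one class.

#### Muller conditions

A Muller condition declares each non-empty set of colors winning or losing. A word is in $W$ if the set of its colors that occur infinitely often is winning.

**Corollary 4.** *For a Muller condition, step-counter strategies suffice in all finitely branching arenas iff*

$(*)$ *whenever $X$ and $Y$ are losing and $X$ has a winning subset, $X\cup Y$ is losing.*

*They suffice in all arenas iff the union of two losing sets is always losing.*

Upward-closed conditions satisfy $(*)$ vacuously. For these, [14] uses the current state and the multiset of past colors. In finitely branching arenas, the size of this multiset is therefore enough.

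The second criterion is Zielonka's criterion for positional strategies [16]. The first one is equivalent to $r=1$, where $r$ is Horn's number for the condition with $\emptyset$ declared losing (see Section 8). By [12, Theorems 4.2 and 5.2], $r=1$ holds iff memoryless randomized strategies suffice for almost-sure winning in finite turn-based stochastic games.

The conditions "$\mathtt a$ and $\mathtt b$ both occur infinitely often" and "$\mathtt c$ occurs finitely often" satisfy $(*)$. Their union does not, as $X=\{\mathtt a,\mathtt c\}$ and $Y=\{\mathtt b,\mathtt c\}$ show. By contrast, prefix-independent positional ω-regular conditions are closed under union [5].

#### Büchi conditions

For the ω-regular conditions in the class considered by the sufficient condition of [1], only one obstruction remains.

**Corollary 5.** *Let $W$ be prefix-independent and recognized by a finite deterministic Büchi automaton. Step-counter strategies suffice in all finitely branching arenas iff there are no non-empty words $x,x',y,y'$ such that $|x|=|x'|$, $\{xy,x'y'\}^\omega\subseteq W$ and $\{xy',x'y\}^\omega\cap W=\emptyset$.*

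## 4 From obstructions to arenas

In Theorem 1, the implications $4\Rightarrow1\Rightarrow2$ are immediate, and so is $3\Rightarrow1$ in Theorem 2. This section proves that each obstruction prevents uniformization.

In the arenas below, words are spelled along chains of states, and ultimately periodic words along lassos. The action of Player 1 matters in a single state, called the *hub*.

Let $v=v_1zv_2$ be elastic after $u$, and let $f$ have type $[z]$ and length $m$. To let Player 2 *stretch* $v$ means to spell $v_1z$, to let him repeat $f$ as often as he likes, and to spell $v_2$. This takes finitely many states. If he repeats $f$ exactly $k$ times, the word produced has type $[v]$ and length $|v|+km$. If he repeats it forever, and the word produced before $v$ has the residual of $u$, then Player 1 wins.

**Proof of Theorem 1, $2\Rightarrow3$.** For each obstruction, an arena as in item 2 is built where Player 1 wins, but not with a $\sim$-strategy.

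**Fork.** Pick ultimately periodic words $w\in u^{-1}W\setminus u'^{-1}W$ and $w'\in u'^{-1}W\setminus u^{-1}W$. They exist because these sets are ω-regular and non-empty. Player 2 chooses $u$ or $u'$, both leading to the hub, where Player 1 chooses $w$ or $w'$. She wins by matching his choice. A $\sim$-strategy gives the same answer in both cases and loses in one.

**Late exit.** Pick an ultimately periodic $w\in(uv)^{-1}W\setminus u^{-1}W$. Player 2 stretches $u$, which leads to the hub. There, Player 1 either spells $v$ and returns, or exits with $w$. She wins by spelling $v$ once and then exiting.

The hub is visited only at times $|u|+km$, always with the $\approx$-class of $u$. If a $\sim$-strategy exits at one of these times, Player 2 makes the first visit happen at that time, and wins since $uw\notin W$. If it never exits, he obtains $uv^\omega\notin W$.

**Alternation.** The word $u$ leads to the hub. There, Player 1 chooses $V$ or $V'$, and Player 2 spells a word of the chosen set, which leads back to the hub. (His action at the hub names one word of each set.) He may stretch the words of $V$. By (T1), Player 1 wins by alternating between $V$ and $V'$.

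Every history at the hub has a color word that is $\cong$-equivalent to $u$. So the choice of a $\sim$-strategy at the hub depends only on the time, and all visits occur at times congruent to $|u|$ modulo $m$.

Suppose that the strategy chooses $V$ at infinitely many times. Player 2 reaches the hub at one of them. He then spells a word of $V^\omega\setminus u^{-1}W$, stretching each factor so as to return at another such time. Otherwise, he lets the last such time pass and spells a word of $V'^\omega\setminus u^{-1}W$. He wins in both cases.

**Pennies pattern.** After $u$, the following is repeated forever: Player 2 chooses $x$ or $x'$, both leading to the hub, and Player 1 chooses $y$ or $y'$. She wins by answering $y$ to $x$ and $y'$ to $x'$.

Each repetition starts with a color word that is $\equiv$-equivalent to $u$. So the two choices of Player 2 yield $\sim$-equivalent histories, and a $\sim$-strategy gives the same answer to both. Player 2 can therefore produce $xy'$ or $x'y$ in every repetition. ∎

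**Proof of Theorem 2, $1\Rightarrow2$.** Use the first three arenas, with another way of stretching. Every word $v$ to be stretched has length at least $m$. Player 2 chooses $k\in\mathbb N$ in one move, and a word of type $[v]$ and length $|v|+km$ is spelled, as (T2) permits. The arguments are unchanged. ∎

## 5 A saturated preorder over histories

Fix an arena and a well-order on its histories. None of the objects constructed in this section depends on a strategy.

#### Paths and soundness

For histories, write $\rho\cong\rho'$ if $\bar\rho\cong\bar\rho'$. Let $R$ be a relation on histories included in $\cong$. An **$R$-path** is a sequence of moves of two kinds:

- a *step* goes from a history to a one-round extension of it, and is labelled with the new color;
- a *jump* goes from $\rho$ to any $\rho'$ with $\rho\mathrel R\rho'$, and has empty label.

A jump may change the length and the arena state. If a path from $\rho$ to $\rho'$ has label $v$, then $\bar\rho v\cong\bar\rho'$.

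An **$R$-cycle at $\rho$** is a finite $R$-path from $\rho$ to $\rho$ with non-empty label. This label is a loop at $\bar\rho$, and the cycle is called winning or losing accordingly. Repeating a cycle, or starting it at another of its points, does not change its status.

The relation $R$ is **sound** if all $R$-cycles are winning. In that case, by (T4), every infinite product of labels of $R$-cycles at $\rho$ belongs to $\bar\rho^{-1}W$.

**Lemma 6.** *There is a sound preorder $\succeq_0$ such that, for every winning strategy $s$, every infinite sequence of histories following $s$ has an infinite subsequence $(\rho_j)$ with $\rho_j\succeq_0\rho_i$ for all $i<j$.*

**Proof.** The priority of a non-empty history is that of the last transition taken by $\mathcal P$ on its color word. For an odd priority $p$, let $\tau_p(\rho):=(\rho_0,\dots,\rho_k)$. Here $\rho_0$ is the longest prefix of $\rho$ of priority less than $p$, or the empty history if there is none. The entries $\rho_1,\dots,\rho_k$ are the longer prefixes of priority $p$, by increasing length.

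Compare such sequences by the Kleene–Brouwer order: a proper extension of a sequence is smaller than it, and otherwise the first difference decides. The *signature* of $\rho$ is the finite tuple $(\tau_1(\rho),\tau_3(\rho),\dots)$, and signatures are compared lexicographically. Let $\rho\succeq_0\rho'$ if $\bar\rho$ and $\bar\rho'$ lead to the same state of $\mathcal P$, their lengths are congruent modulo $m$, and the signature of $\rho$ is at least that of $\rho'$.

Jumps preserve the state of $\mathcal P$, so a $\succeq_0$-cycle traces a cycle of $\mathcal P$. Suppose that its least priority $p$ is odd. Then $(\tau_1,\dots,\tau_p)$ is unchanged by steps of priority above $p$, is decreased by steps of priority $p$, and is not increased by jumps. This is impossible along a cycle, so $\succeq_0$ is sound.

Let $s$ be winning, and suppose that the values of $\tau_p$ on histories following $s$ contain an infinite descending chain. By the basic property of the Kleene–Brouwer order [13, Section 2.G], there is an infinite sequence $\rho_0,\rho_1,\dots$ each finite prefix of which is a prefix of one of these values. The $\rho_k$ are then increasing prefixes of a run that follows $s$. After $\rho_0$, this run sees $p$ infinitely often and nothing smaller, a contradiction.

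So the signatures of histories following $s$ are well-ordered. Given an infinite sequence of such histories, extract a subsequence with constant state of $\mathcal P$ and constant length modulo $m$, and then one with non-decreasing signatures. ∎

Lemma 7 uses this property to fold infinite paths into cycles.

**Lemma 7.** *Let $s$ be winning and ${\succeq_0}\subseteq R\subseteq{\cong}$. Let $(\rho_t)$ be an infinite sequence of histories following $s$, such that an $R$-path labelled with one color $c_t$ leads from $\rho_t$ to $\rho_{t+1}$. Then there are $t_0<t_1<\cdots$ and an idempotent $e$ such that, for all $i<j$,*
$$\rho_{t_j}\succeq_0\rho_{t_i}\qquad\text{and}\qquad[c_{t_i}\cdots c_{t_j-1}]=e.$$
*The word $c_{t_0}\cdots c_{t_1-1}$ labels an $R$-cycle at $\rho_{t_0}$, which is winning iff $\bar\rho_{t_0}c_{t_0}c_{t_0+1}\cdots\in W$.*

**Proof.** Apply Lemma 6 and then (T3). Close the cycle by jumping from $\rho_{t_1}$ to $\rho_{t_0}$. The last claim follows from (T1). ∎

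#### Saturation and ties

Cycles are finite, so the union of a chain of sound relations is sound. By Zorn's lemma, fix a maximal sound relation $\succeq$ with ${\succeq_0}\subseteq{\succeq}\subseteq{\cong}$. Its transitive closure is sound as well, so $\succeq$ is a preorder.

Two histories are **tied** if they are $\cong$-equivalent and incomparable for $\succeq$. Let $\succeq^*$ be the transitive closure of the union of $\succeq$ and the tie relation. It is a total preorder on each $\cong$-class. Its equivalence classes are called **blocks**. Tied histories lie in the same block, so
$$\text{if }\rho\succeq^*\rho'\text{ and }\rho,\rho'\text{ lie in different blocks, then }\rho\succeq\rho'.\tag{1}$$

**Lemma 8.** *If $\rho$ and $\rho'$ are tied, there is a finite set $V(\rho,\rho')$ of loops at $\bar\rho$, each labelling a $\succeq$-path from $\rho$ to $\rho'$, such that $\bar\rho\,V(\rho,\rho')^\omega\not\subseteq W$.*

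**Proof.** By maximality, adding the jump from $\rho'$ to $\rho$ creates a losing cycle, which must use this jump. Start the cycle at $\rho$, just after the new jump, and cut it at each use of this jump. The pieces are $\succeq$-paths from $\rho$ to $\rho'$. Their labels are non-empty since $\rho\not\succeq\rho'$, and they are loops since $\rho\cong\rho'$. Let $V(\rho,\rho')$ be the set of these labels. ∎

The relation $\succeq^*$ need not be sound. Lemma 9 says that, without alternations, its losing cycles leave Player 2 no opportunity to wait.

**Lemma 9.** *Assume that there is no alternation. If a $\succeq^*$-cycle contains a $\succeq$-path from some $\rho$ whose label is elastic after $\bar\rho$, then the cycle is winning.*

**Proof.** Suppose that the cycle is losing. Expand its jumps into $\succeq$-jumps and jumps between tied histories. Cut it at points $\rho_0,\dots,\rho_n=\rho_0$ into links, each of which is a $\succeq$-path or a single jump between tied histories, so that the given elastic path is one link.

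Let $Z_j$ be the singleton containing the label of the link from $\rho_{j-1}$ to $\rho_j$. Then
$$\bar\rho_0(Z_1\cdots Z_n)^\omega\not\subseteq W.\tag{2}$$
The sets $Z_j$ will be modified, but they will remain finite and satisfy $\bar\rho_{j-1}z\cong\bar\rho_j$ for all $z\in Z_j$. Because of this, (2) is invariant under cyclic renumbering of the links.

Take a tie link that has not been treated yet, and renumber so that it is the last one. Thus $Z_n$ contains only the empty word. Let $V:=Z_1\cdots Z_{n-1}$ and $V':=V(\rho_{n-1},\rho_n)$. Both are finite sets of loops at $\bar\rho_0$. Every word of $V$ contains the label of the elastic link, so it is elastic after $\bar\rho_0$.

Now $\bar\rho_0V^\omega\not\subseteq W$ by (2), and $\bar\rho_0V'^\omega\not\subseteq W$ by Lemma 8. As there is no alternation, $\bar\rho_0(VV')^\omega\not\subseteq W$. So (2) still holds after replacing $Z_n$ with $V'$.

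Once all tie links are treated, every word of $Z_1\cdots Z_n$ labels a $\succeq$-cycle at $\rho_0$. Then (2) contradicts soundness. ∎

#### Targets

For a history $o$, let $S_o$ be the set of types of $\succeq^*$-cycles at $o$. It is closed under products. By (T1), cycles at $o$ of the same type have the same status, so each element of $S_o$ is winning or losing.

Idempotents are partially ordered by $e'\le e$ iff $ee'=e'e=e'$. A **target** is a pair $(o,e)$ where $e$ is minimal among the losing idempotents of $S_o$.

Fix a target $(o,e)$. The set $eSe$ is a finite monoid with identity $e$. Let $H_e$ be its group of invertible elements. For a history $\rho$, let $X(\rho)$ be the set of types of $\succeq^*$-paths from $o$ to $\rho$, and $Y(\rho)$ the set of types of $\succeq^*$-paths from $\rho$ to $o$. For $x\in X(\rho)$, let
$$N_\rho(x):=\{y\in Y(\rho)\mid exye\in H_e\}.$$
These three sets depend on $\rho$ only through its block. Informally, $N_\rho(x)$ lists the futures that, after the past $x$, let Player 2 keep winning in the manner of $e$.

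**Lemma 10.** *Assume that there is no pennies pattern. Then the sets $N_\rho(x)$, for $x\in X(\rho)$, are totally ordered by inclusion.*

**Proof.** Suppose that $y'\in N_\rho(x)\setminus N_\rho(x')$ and $y\in N_\rho(x')\setminus N_\rho(x)$. Using a cycle of type $e$ at $o$, choose labels $\hat x,\hat x'$ of paths from $o$ to $\rho$, of types $ex,ex'$. Likewise choose labels $\hat y,\hat y'$ of paths from $\rho$ to $o$, of types $ye,y'e$.

The lengths of $\hat x$ and $\hat x'$ are at least $m$ and are congruent modulo $m$. By (T2), replace the shorter word with one of the same type so that $|\hat x|=|\hat x'|$. Then $\bar o\hat x\cong\bar o\hat x'$, and the four products $\hat x\hat y$, $\hat x\hat y'$, $\hat x'\hat y$, $\hat x'\hat y'$ are loops at $\bar o$ with types in $S_o\cap eSe$.

The types of $\hat x\hat y'$ and $\hat x'\hat y$ lie in the group $H_e$, whose only idempotent is the losing element $e$. By (T4), $\bar o\{\hat x\hat y',\hat x'\hat y\}^\omega$ is disjoint from $W$.

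The types of $\hat x\hat y$ and $\hat x'\hat y'$ are not invertible in $eSe$. Since this monoid is finite, no non-empty product of them is invertible. So every idempotent among these products lies in $S_o$ and is strictly below $e$. It is winning by minimality of $e$. By (T4), $\bar o\{\hat x\hat y,\hat x'\hat y'\}^\omega\subseteq W$. This is a pennies pattern. ∎

## 6 Uniformization in finitely branching arenas

#### Imitating virtual histories

The following construction serves both theorems. Let $\sim'$ be either $\sim$, or the constraint $\sim_\nu$ obtained by replacing $|\rho|=|\rho'|$ with $\nu(|\rho|)=\nu(|\rho'|)$. Both are closed by adding a suffix.

For all $q$ and $a$, fix a set $B(q,a)\subseteq B$ containing exactly one action for each value of $(\delta(q,a,b),\mathrm{col}(q,a,b))$. Given a strategy $s$, let $K$ be the tree of histories that follow $s$ and where Player 2 uses only these actions.

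Suppose that a **representative** in $K$ has been chosen for each $\sim'$-class that meets $K$. The **imitation strategy** $s'$ is defined by induction on the length: after a history $\rho$, it plays $s(\pi)$, where $\pi$ represents the class of $\rho$.

To see that this class always meets $K$, consider a run built in this way, with colors $c_0c_1\cdots$. The empty history is in $K$. Let $\pi_t$ represent the class of the prefix of length $t$. Extend $\pi_t$ with the action $s(\pi_t)$ and with the selected action of Player 2 that has the same effect as his actual one. The result $\pi_t^+$ is in $K$, its last color is $c_t$, and it is equivalent to the prefix of length $t+1$. So $\pi_{t+1}$ exists, and
$$\pi_t^+\sim'\pi_{t+1}.$$
By construction, $s'$ prescribes the same action after $\sim'$-equivalent histories.

**Lemma 11.** *Assume that each representative has the least residual among the members of $K$ in its class. Consider a run following $s'$ with $c_0c_1\cdots\notin W$. Then $\bar\pi_tc_tc_{t+1}\cdots\notin W$ for all $t$, and one of the following holds.*

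1. *$\pi_t^+\cong\pi_{t+1}$ for all large $t$.*
2. *For arbitrarily large $t$, the word $u=\bar\pi_t$ and some word $v$ meet all requirements of a late exit, except possibly elasticity.*

**Proof.** Let $R_t:=\bar\pi_t^{-1}W$. Then $R_0=W$, and $R_{t+1}\subseteq c_t^{-1}R_t$ since $\pi_t^+$ is in $K$ and in the class of $\pi_{t+1}$. This gives the first claim. If the inclusion is an equality for all large $t$, item 1 holds.

Otherwise $R_t\subsetneq c_{t-1}^{-1}R_{t-1}$ for infinitely many $t$. Among these, choose $t_0<t_1<\cdots$, with $t_0$ as large as desired, such that the $\pi_{t_j}$ are all $\cong$-equivalent and the words $c_{t_j}\cdots c_{t_{j+1}-1}$ all have the same type. Let $u:=\bar\pi_{t_0}$ and $v:=c_{t_0}\cdots c_{t_1-1}$.

Since $|\pi_t|$ is congruent to $t$ modulo $m$, the length of $v$ is a multiple of $m$. Also $uv\approx\bar\pi_{t_1}\approx u$. The first claim and (T1) give $uv^\omega\notin W$. Finally,
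$$(uv)^{-1}W\ \supseteq\ c_{t_1-1}^{-1}R_{t_1-1}\ \supsetneq\ R_{t_1}\ =\ u^{-1}W.\qquad\blacksquare$$

#### Choosing representatives with a clock

**Proof of Theorem 1, $3\Rightarrow4$.** Assume that none of the four obstructions exists and that the arena is finitely branching. Let $s$ be any strategy. Level $t$ of $K$ is the set of its histories of length $t$, and every level is finite.

**Phases.** A phase for a target $(o,e)$, starting at level $T$, is defined as follows. A *$T$-path* is a $\succeq$-path that starts at level $T$, stays in $K$, and whose jumps preserve the length. For $\rho\in K$ with $|\rho|\ge T$, let
$$P(\rho):=\{x[w]\mid w\text{ labels a $T$-path from some }\rho_0\text{ to }\rho,\text{ and }x\in X(\rho_0)\}.$$
Note that $P(\rho)\subseteq X(\rho)$, and let
$$F(\rho):=\bigcup_{x\in P(\rho)}N_\rho(x).$$
The phase ends at the first level $T'\ge T$ on which all the sets $F(\rho)$ are empty, if there is one. By Lemma 10, the sets $F(\rho)$ of histories in a common block are comparable for inclusion.

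Phases are run one after the other, in series. A series starting at level $T$ runs one phase for each of the finitely many targets $(o,e)$ with $o\in K$ and $|o|\le T$, in a fixed order. If there is no such target, the series occupies the single level $T$, where $F$ is declared empty. Each phase or series starts at the level after the end of the previous one. This defines $F$ on all of $K$.

**Representatives.** Among the finitely many members of $K$ in a $\sim$-class, keep successively:

1. those with the least residual, which exists since there is no fork;
2. those in the lowest block, which exists since the remaining histories are $\cong$-equivalent;
3. those with the largest set $F(\rho)$;
4. the least one for the fixed well-order.

Let $s'$ be the resulting imitation strategy. It is a $\sim$-strategy.

**Lipschitz continuity.** The relations $\succeq$ and $\succeq^*$, the targets, and the sets $X$, $Y$, $N$ do not depend on $s$. The phases and representatives up to level $t$ depend only on the levels of $K$ up to $t$. So $s\mapsto s'$ is 1-Lipschitz.

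From now on, $s$ is winning.

**Every phase ends.** Suppose that $F(\rho)\ne\emptyset$. Then there are a $T$-path from some $\rho_0$ to $\rho$ with label $w$, and types $x\in X(\rho_0)$ and $y\in Y(\rho)$, such that $ex[w]ye\in H_e$. This element is the type of a $\succeq^*$-cycle at $o$ that contains the $T$-path. Some power of this type equals $e$, so the cycle is losing. By Lemma 9, $w$ is not elastic after $\bar\rho_0$.

If the phase never ends, there are thus $T$-paths with arbitrarily long non-elastic labels. Since $\succeq$ is a preorder, they may be taken to jump exactly once per level. The levels are finite, and prefixes of non-elastic words are non-elastic. So König's lemma yields an infinite $T$-path whose label has no elastic prefix.

By Lemma 7, some factor of this label has idempotent type and labels a $\succeq$-cycle at the history where it starts. The cycle is winning by soundness. So the prefix ending with this factor is elastic, a contradiction.

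Hence every target $(o,e)$ with $o\in K$ receives infinitely many phases.

**A losing run determines a target.** Suppose that a run follows $s'$ and has colors $c_0c_1\cdots\notin W$.

Every infinite branch of $K$ produces a word of $W$, which has a prefix elastic after the empty word by (T3) and (T1). By König's lemma, the color words of all long enough histories in $K$ are elastic after the empty word. As there is no late exit, Lemma 11 gives $\pi_t^+\cong\pi_{t+1}$ for all large $t$. By the second selection rule,
$$\pi_t^+\succeq^*\pi_{t+1}\qquad\text{for all large }t.$$

Apply Lemma 7, with $R={\succeq^*}$, to the corresponding tail of $(\pi_t)$. It gives times $t_0<t_1<\cdots$ and an idempotent $e_0\in S_o$, where $o:=\pi_{t_0}$. This idempotent is losing, by the first claim of Lemma 11. Choose a minimal losing idempotent $e\le e_0$ in $S_o$. Then $(o,e)$ is a target and $ee_0e=e$.

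**A phase for this target excludes the run.** Take a phase for $(o,e)$ that runs from a level $T\ge t_0$ to a level $T'$, and take $j$ with $t_j>T'$. For $T\le t\le T'$, let
$$y_t:=[c_t\cdots c_{t_j-1}].$$
Then $y_t\in Y(\pi_t)$, because one can go from $\pi_t$ to $\pi_{t_j}$ and jump to $o$. Let us show by induction that $y_t\in F(\pi_t)$.

For $t=T$, let $x:=[c_{t_0}\cdots c_{T-1}]$. Then $x\in X(\pi_T)$, so $x\in P(\pi_T)$ by the empty $T$-path. Moreover $exy_Te=ee_0e=e\in H_e$.

Now let $t<T'$, and let $x\in P(\pi_t)$ satisfy $exy_te\in H_e$. Put $x':=x[c_t]$. Then $x'\in P(\pi_t^+)$ and $ex'y_{t+1}e=exy_te\in H_e$. There are two cases.

- If $\pi_t^+$ and $\pi_{t+1}$ lie in the same block, then $y_{t+1}\in F(\pi_t^+)$. By the third selection rule, $F(\pi_t^+)\subseteq F(\pi_{t+1})$.
- Otherwise $\pi_t^+\succeq\pi_{t+1}$ by (1). This jump preserves the length, so $x'\in P(\pi_{t+1})$.

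In both cases $y_{t+1}\in F(\pi_{t+1})$. Thus $F(\pi_{T'})\ne\emptyset$, although the phase ends at $T'$. This contradiction shows that $s'$ is winning. ∎

Each obstruction has its own role in this proof. Forks and late exits are excluded so that residuals can be minimized. Alternations are excluded so that phases end. Pennies patterns are excluded so that, within a block, one virtual history is at least as dangerous as all the others.

## 7 Uniformization in arbitrary arenas

Under the assumptions of Theorem 2 there are no ties, so no phases are needed.

**Proof of Theorem 2, $2\Rightarrow3$.** Suppose that $\rho$ and $\rho'$ are tied, and let $V:=V(\rho,\rho')$ and $V':=V(\rho',\rho)$. Every word of $VV'$ labels a $\succeq$-cycle at $\rho$, so $\bar\rho(VV')^\omega\subseteq W$. With Lemma 8, this gives a relaxed alternation. So $\succeq$ is total on each $\cong$-class.

Let $s$ be winning, and consider the members of $K$ in a $\sim_\nu$-class. Any two of them have comparable residuals. Indeed, if their lengths differ, both are at least $m$ and they are congruent modulo $m$. So (T2) makes the lengths equal without changing the types, and incomparable residuals would give a fork. There are finitely many residuals, so one is least.

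The members with this residual are $\cong$-equivalent, hence totally preordered by $\succeq$. By Lemma 6 they contain no infinite strictly descending sequence. Choose a $\succeq$-least one as the representative. The imitation strategy $s'$ depends only on the data listed in item 3.

Suppose that a run following $s'$ is losing. For $t\ge m$ we have $|\pi_t|\ge m$, so item 2 of Lemma 11 would give a relaxed late exit. Hence $\pi_t^+\cong\pi_{t+1}$, and therefore $\pi_t^+\succeq\pi_{t+1}$, for all large $t$. Lemma 7 and the first claim of Lemma 11 now give a losing $\succeq$-cycle, which contradicts soundness. ∎

## 8 Proofs of the corollaries

**Proof of Corollary 3.**

1. Apart from elasticity and equality of lengths, the requirements of each obstruction depend only on the types of the words and their lengths modulo $m$. In particular, $V$ and $V'$ need at most one word for each such pair.

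   The words that are elastic after $u$ form a regular language computable from $[u]$. So one can compute which pairs are realized by words, by words of length at least $m$, and by elastic words. Reachability in $S\times S$ gives the pairs of types realized by words of equal length.

   There are thus finitely many candidates to test. Each test consists of inclusions between ω-regular languages, which are decidable [4].

2. Test the monitors by increasing number of classes. The search stops, because the monitor given by a deterministic parity automaton for $W$ suffices, by positional determinacy of parity games [10, 16].

3. Let $M$ be the set of $\approx$-classes. A $\sim$-strategy is described by an infinite word over the finite alphabet $A^{Q\times M}$, whose letter at position $t$ gives the decisions at time $t$. A nondeterministic automaton recognizes the descriptions of non-winning strategies by guessing a losing run.

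   So the descriptions of winning $\sim$-strategies form an effectively ω-regular language [4], which is non-empty by assumption. An ultimately periodic member can be computed, and it describes a finite-memory strategy. ∎

**Proof of Corollary 4.** There is only one residual, so there is no fork and no late exit, relaxed or not. There is no pennies pattern, since $(xyx'y')^\omega$ and $(xy'x'y)^\omega$ have the same recurring colors. The loops are the words whose length is a positive multiple of $m$.

Given an alternation, let $X$ and $Y$ be the sets of recurring colors of losing words in $V^\omega$ and $V'^\omega$. Interleaving the factors of these two words gives a word of $(VV')^\omega$, so $X\cup Y$ is winning. Some word of $V$ is used infinitely often, and its elasticity provides a winning subset of $X$. So $(*)$ fails.

Conversely, let $X$ and $Y$ violate $(*)$, with a winning set $Z\subseteq X$. Take words $x,y,z$ whose sets of colors are $X,Y,Z$. Replace $z$ with a power of idempotent type. Then $V=\{(zx)^m\}$ and $V'=\{y^m\}$ form an alternation. Theorem 1 gives the first claim. The same argument without elasticity gives the second one, by Theorem 2. ∎

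For the comparison with [12], recall that the Zielonka tree has root $C$, and that the children of a node are its maximal subsets of the opposite status. By [12, Definition 4.1], $r=1$ iff every winning node with at least two children has only leaves as children.

Two children of a winning node, one of which is not a leaf, violate $(*)$ by their maximality. Conversely, let $X$ and $Y$ violate $(*)$, and take a deepest winning node that includes $X\cup Y$. No child of it includes $X\cup Y$. So $X$ and $Y$ lie in distinct children, and the one including $X$ is not a leaf.

**Proof of Corollary 5.** Take $\mathcal P$ with priorities $0$ and $1$. Then there is no alternation, whether or not $W$ is prefix-independent. Indeed, let $v=v_1zv_2$ be an elastic loop at $u$, and let $u'\cong u$. Since $u'v_1z^\omega\in W$, some power of $z$ sees priority $0$ when read after $u'v_1$. By idempotence, so does $z$. Hence every infinite product of elastic loops at $u$ is accepted after $u$.

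Prefix independence excludes forks and late exits, and makes $\equiv$ trivial. Theorem 1 concludes. ∎

## 9 Tightness results

**Proposition 12.** *None of the four obstructions can be omitted from Theorem 1, even for the one-class monitor.*

**Proof.** Each condition below has exactly one kind of obstruction.

**Fork.** Over $\{\mathtt a,\mathtt b\}$, let $W$ require the first two colors to be equal, and let $\mathcal P$ count the first two rounds. The words $\mathtt a$ and $\mathtt b$ form a fork. Elastic words have length at least $2$, and words of length at least $2$ have residual $\emptyset$ or $C^\omega$. So in any other obstruction $u$ would have one of these two residuals, which is incompatible with the requirements.

**Late exit.** Over $\{\mathtt a,\mathtt b,\mathtt c\}$, let $W$ require one factor $\mathtt{aa}$ or infinitely many $\mathtt c$. Take a Büchi automaton for $\mathcal P$. A late exit is given by $v=\mathtt b^{m-1}\mathtt a$ and a power $u$ of $\mathtt c$ with idempotent type. The three residuals form a chain, so there is no fork. The proof of Corollary 5 excludes alternations.

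In a pennies pattern, the residual of $u$ is not $C^\omega$, and it is preserved by $xy$. So $u(xy)^\omega$ has no factor $\mathtt{aa}$, and $\mathtt c$ occurs in $xy$. But then $u(xy'x'y)^\omega\in W$, a contradiction.

**Alternation.** Over $\{\mathtt a,\mathtt b,\mathtt c\}$, let $W$ say that $\mathtt a$ occurs infinitely often iff $\mathtt b$ does. The sets $\{\mathtt a,\mathtt c\}$ and $\{\mathtt b\}$ violate $(*)$. By the proof of Corollary 4, alternations are the only obstructions.

**Pennies pattern.** Over $\{\mathtt a,\mathtt b,\mathtt c\}$, let $W$ require infinitely many factors in $\{\mathtt{aa},\mathtt{bb}\}$, and take a Büchi automaton for $\mathcal P$. The words $x=\mathtt{ca}$, $x'=\mathtt{cb}$, $y=\mathtt a$, $y'=\mathtt b$ form a pennies pattern. The proof of Corollary 5 excludes the other obstructions. ∎

Finite branching cannot be dropped from Theorem 1. By Corollary 4, step counters suffice for "$\mathtt a$ and $\mathtt b$ both occur infinitely often" in finitely branching arenas, but not in all arenas.

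Regularity cannot be dropped from the equivalence of its items 1 and 2 either. Total-payoff conditions are positional in finite arenas, but step counters do not suffice for them in finitely branching arenas [1, Lemma 5].

#### Limitations and open questions

Theorem 1 does not subsume Le Roux's theorem, which allows arbitrary winning conditions and constraints that retain unboundedly much of the history. It is left open whether harmlessness in all finite arenas remains decidable when the monitor is replaced with a 2-tape-regular equivalence over color words, in the sense of [14].

Corollary 3 minimizes monitors that read only colors. It does not cover memory whose updates may also read the actions or the clock. The 1-Lipschitz map of Theorem 1 is obtained with Zorn's lemma and is not claimed to be computable. The exact complexity of deciding the criterion is also left open.
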